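# Minimax Limits for the Latest Cohort in the Latent Cure Rate Marker Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent cure rate marker model predicts the risk group of a newly treated patient through a linear trend in the date of treatment. That date also determines the length of follow-up. We find the best possible accuracy for the latest cohort when the trend is only known to have Hölder smoothness $s$. We assume uniform accrual, administrative censoring, bounded markers, bounded clinical covariates with a known and stable distribution, and the parametric hazard of the original model. If the data are closed when accrual ends, the minimax rate with $G\ge2$ separated groups is $n^{-s/(2s+2G-2)}$, both for the group probabilities and for the cure rate. If new groups may emerge, the rate for the cure rate is $n^{-s/(2s+4G-4)}$. If the number of groups is unrestricted, it is $\exp\{-(1+o(1))\sqrt{s\log n\log\log n}\}$. We also determine how these rates improve with additional follow-up.

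## 1. Introduction

Promotion time cure models [Yakovlev and Tsodikov (1996), Chen, Ibrahim and Sinha (1999)] describe a patient by a Poisson mean $\theta$, the chance of cure being $e^{-\theta}$. In the latent cure rate marker (LCRM) model of Kim, Xi and Chen (2009), $\theta$ takes one of $G$ values, selected by a multinomial logistic regression. The fitted probabilities are then used to assign new patients to risk groups.

Their application concerns 1235 men who had a radical prostatectomy between 1988 and 2001. One advantage claimed over the usual clinical classification is that the year of surgery can be used, and it matters. A man with PSA 5, Gleason score 7 and stage T2 is classified as high risk if treated in 1988 and as intermediate risk if treated in 2001. The second prediction is the useful one, because new patients most resemble the last ones enrolled. However, these have the shortest follow-up, and the prediction relies on the log odds being linear in the year.

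We ask how much accuracy can be kept when linearity is replaced by smoothness of order $s$. One smooth covariate effect ordinarily leads to the rate $n^{-s/(2s+1)}$, whatever the number of groups. In the setting of Section 2, with the data closed at the end of accrual, we show that the rate is instead $n^{-s/(2s+2G-2)}$. Thus each further risk group costs as much as two further dimensions in nonparametric regression, even when the group cure rates are known and well separated. Kim, Xi and Chen also suggest replacing the groups by a Dirichlet process mixture. For an unrestricted mixing distribution on a compact interval, we show that no polynomial rate is attainable, and we find the exact leading constant in the logarithm of the minimax risk.

Section 2 defines the models. Section 3 treats finitely many groups and Section 4 treats unrestricted mixing. Section 5 returns to the prostate cancer study, and Section 6 discusses related work and limitations. All proofs are in the Appendix.

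## 2. The models

**2.1. Preliminary.** Take the accrual period as the unit of time. Let $X$ be the time from a patient's treatment to the end of accrual, so that $X=0$ is the latest cohort. We assume that $X$ is uniform on $[0,1]$. The vector $Z$ of clinical covariates, which may be absent, is bounded and independent of $X$. Its distribution is known and has a nonsingular covariance matrix.

The data are closed at a known time $w\in[0,1]$ after accrual ends. If $T\le\infty$ is the time to recurrence, we observe $n\ge2$ independent copies of
$$\big(X,\ Z,\ \min(T,w+X),\ 1\{T\le w+X\}\big).$$
The survival function is
$$S(t|x,z)=\int e^{-\theta F(t|x,z)}\,\mu_{x,z}(d\theta),\qquad F(t|x,z)=1-\exp\{-e^{\beta_0x+\beta^\top z}H_0(t)\}.\tag{1}$$
Here $\mu_{x,z}$ is a probability measure on a fixed interval $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$. We call its atoms markers. The baseline hazard is piecewise constant on finitely many fixed intervals, the first being $(0,\tau]$. Its logarithmic levels and $(\beta_0,\beta)$ are unknown and lie in a fixed compact set. We call them the hazard parameters.

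The LCRM model has $\mu_{x,z}=\sum_{k=1}^G\pi_k(x,z)\delta_{\theta_k}$, where $\theta_1<\dots<\theta_G$ and
$$\pi_k(x,z)=\frac{\exp\{\phi_k(x)^\top\tilde z\}}{\sum_{l=1}^G\exp\{\phi_l(x)^\top\tilde z\}},\qquad \tilde z=(1,z^\top)^\top,\quad\phi_G=0.\tag{2}$$
In the *original* model, the first coordinate of $\phi_k(x)$ is linear in $x$ and the others are constant.

**2.2. Smooth calendar trends.** Fix $s,L>0$ and put $m=\lceil s\rceil-1$. For a function $f$ from $[0,1]$ to a normed space, let
$$|f|_s=\sum_{i=1}^m\sup_x\|f^{(i)}(x)\|+\sup_{x\ne y}\frac{\|f^{(m)}(x)-f^{(m)}(y)\|}{|x-y|^{s-m}}.$$
Measures carry the total variation norm. We consider three classes of models.

- $\mathcal A_G$ (persistent groups). Model (2) holds with $\sup_x\|\phi_k(x)\|\le L$ and $|\phi_k|_s\le L$. The unknown markers satisfy $\theta_{k+1}-\theta_k\ge\kappa$, for a fixed $0<\kappa\le(\theta_+-\theta_-)/(G-1)$.
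- $\mathcal B_\infty$ (unrestricted mixing). For each $z$, we have $|x\mapsto\mu_{x,z}|_s\le L$.
- $\mathcal B_G$ (groups that may emerge). The model is in $\mathcal B_\infty$, and all the $\mu_{x,z}$ are supported on the same $G$ unknown points. Weights may vanish.

The targets are the predictive probabilities $\pi_k(0,z)$ and the cure rate of the latest cohort,
$$\psi=E\int e^{-\theta}\mu_{0,Z}(d\theta).$$
For a class $\mathcal C$, write $R_n(\mathcal C)=\inf_{\hat\psi}\sup_{\mathcal C}E|\hat\psi-\psi|$. The infimum covers all estimators, including Bayes estimators under any prior.

Positive constants $c,C$, and those implied by $\asymp$, may change from line to line. They may depend on the fixed quantities above, and on $G$ when it is finite. They never depend on $n$, $w$ or the index $j$ used below.

## 3. Finitely many risk groups

For an integer $d\ge1$, define
$$r_n(d,w)=\min\big\{n^{-s/(2s+2d)},\ (nw^{2d-1})^{-s/(2s+1)}\big\},$$
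where the second term is infinite if $w=0$. Our first result shows that every member of the original model has a smooth competitor that the data cannot exclude.

**THEOREM 1.** *Let $P_0$ be an original LCRM model with $G\ge2$ groups, and let $0<\alpha<1$. There is $c>0$, depending also on $P_0$ and $\alpha$, with the following property. For all $n$ and $w$ there is a model $P_1$ of the form (1), with the same markers and hazard parameters as $P_0$ and with group probabilities $\pi_k(x,z)+\Delta_k(x)$, such that*

(i) $\sup_x|\Delta_k(x)|+|\Delta_k|_s\le\alpha$ *for every $k$;*

(ii) *at $x=0$ and every $z$, each group probability and the cure rate differ from their values under $P_0$ by at least $c\,r_n(G-1,w)$;*

(iii) *the distributions of the sample under $P_0$ and $P_1$ are within total variation distance $\alpha$.*

Suppose that an interval for $\pi_k(0,z)$ has coverage 0.95 under both models. Under $P_0$ it then contains both values with probability at least $0.9-\alpha$. With that probability its length is at least $c\,r_n(G-1,w)$, although the linear trend is correct.

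The next theorem shows that this order is the minimax rate when the groups persist, and that emerging groups make the problem harder.

**THEOREM 2.** *Fix $G\ge2$. In the setting of Section 2, uniformly in $n\ge2$ and $w\in[0,1]$,*
$$R_n(\mathcal A_G)\asymp r_n(G-1,w),\qquad R_n(\mathcal B_G)\asymp r_n(2G-2,w).$$
*Over $\mathcal A_G$, the minimax absolute error for $\pi_k(0,z)$ also has order $r_n(G-1,w)$, for every $k$ and every $z$ in the support of $Z$. The lower bounds for $\mathcal A_G$ hold even if the markers and hazard parameters are known.*

The exponents have a simple explanation. On the time scale $u=F(t|x,z)$, the recurrence density is $\int\theta e^{-\theta u}\mu_{x,z}(d\theta)$, in which the $j$th moment of $\theta$ multiplies $u^{j-1}$. About $nh$ patients have $X\le h$, and each carries information of order $(w+h)^{2j-1}$ on that moment. Meanwhile the moment can drift by $h^s$. With persistent groups, the older cohorts reveal the markers and $G-1$ moments remain to be found. With emerging groups, the older cohorts may reveal only one marker, and $2G-2$ moments remain.

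## 4. An unrestricted number of risk groups

The balance just described suggests the definitions
$$h_j=\max\{h\in(0,1]:\ nh^{2s+1}(w+h)^{2j-1}\le(j!)^2\},\qquad\rho_j=h_j^s/j!.\tag{3}$$
For each fixed $j$, $\rho_j$ has the order of $r_n(j,w)$. Without a bound on $G$, all moments contribute to the cure rate.

**THEOREM 3.** *In the setting of Section 2, for all $n\ge2$ and $w\in[0,1]$,*
$$\sup_{j\ge1}c^j\rho_j\ \le\ R_n(\mathcal B_\infty)\ \le\ \sup_{j\ge1}C^j\rho_j.\tag{4}$$
*In particular, the following hold as $n\to\infty$.*

(i) *If $w=0$, then*
$$R_n(\mathcal B_\infty)=\exp\big\{-(1+o(1))\sqrt{s\log n\,\log\log n}\big\}.$$

(ii) *If $w=(\log n)^{-b}$ for a fixed $b>0$, then*
$$R_n(\mathcal B_\infty)=n^{-\min\{s/(2s+1),\ 1/(2b+2)\}+o(1)}.$$

(iii) *If $w\in(0,1]$ is fixed, then the lower and upper limits of $n^{s/(2s+1)}R_n(\mathcal B_\infty)$ lie between $c\exp(cw^{-2s})$ and $C\exp(Cw^{-2s})$.*

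By (i), no finite degree of smoothness gives a polynomial rate when the data are closed immediately. By (iii), a fixed waiting time restores the usual rate with no logarithmic loss, but the constant grows exponentially in $w^{-2s}$. Part (ii) places the transition at $b=1/(2s)$.

## 5. Consequences for the prostate cancer study

Kim, Xi and Chen (2009) compare models with up to five groups and select $G=3$. Table 1 gives the rates of Theorem 2 for $s=2$.

TABLE 1. *Minimax rates for the cure rate of the latest cohort when $s=2$*

| | $G=2$ | $G=3$ | $G=4$ | $G=5$ |
|---|---|---|---|---|
| Fixed $w>0$, either class | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $w=0$, persistent groups | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/6}$ |
| $w=0$, emerging groups | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ | $n^{-1/10}$ |

At the parametric rate, halving the error takes four times as many patients. At the rates for $G=3$ and $w=0$, it takes 16 times as many with persistent groups and 64 times as many with emerging groups. For three persistent groups, waiting improves the order of the error only when $w$ is of larger order than $n^{-1/8}$.

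We have not reanalyzed the data, and our constants are not numerical. The results do not show that the published predictions for 2001 are wrong. They show that parametric precision for such predictions depends on the assumed form of the trend.

## 6. Discussions

Delay in cancer survival estimates is the motivation for period analysis [Brenner and Hakulinen (2002)]. The work closest in subject to ours is Yin et al. (2026). They study the conflict between drift and incomplete follow-up when each cohort has a level, and possibly a speed, relative to a common curve. Here a whole distribution of latent cure rates drifts.

The closest mathematical result is that of Gaïffas (2005). In Gaussian regression with a design density of order $|x|^a$, the minimax rate at zero is $n^{-s/(2s+1+a)}$. Our case $d=1$, $w=0$ is the expected analogue of $a=1$. To our knowledge, the dependence on $G$ in Theorem 2 and the rates in Theorem 3 are new.

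Moment matching and polynomial interpolation are established tools for mixtures [Heinrich and Kahn (2018), Wu and Yang (2020)]. The slow rates in those papers arise when atoms are hard to resolve, whereas Theorem 1 applies to known, separated atoms. Our upper bounds also use the classical idea of extrapolating an analytic function by polynomials of logarithmic degree; see Demanet and Townsend (2019).

The lower bounds remain valid for larger classes and under additional independent censoring. The upper bounds use a known $s$ and the parametric hazard in (1), and we make no claim about computational efficiency. The competitor in Theorem 1 need not have log odds linear in $z$. For $\mathcal A_G$ we use it at a model with zero clinical coefficients, where it does, and faster rates at other particular members of $\mathcal A_G$ are not excluded. We leave open the sharp rates when the hazard multiplier also has an unspecified trend.

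## APPENDIX: PROOFS OF THEOREMS

Write $\mu(f)=\int f\,d\mu$ and $V=(1,X,Z^\top)^\top$, and let $\mu_v=\mu_{x,z}$ for $v=(1,x,z^\top)^\top$. Put
$$\Lambda_v(u)=\mu_v(e^{-\theta u}),\qquad f_v(u)=\mu_v(\theta e^{-\theta u}).$$
We use Le Cam's two-point bound [see Tsybakov (2009), Chapter 2]. If two sample distributions are within total variation distance $1/2$ and their targets differ by $\delta$, then every estimator has expected absolute error at least $\delta/4$ under one of them.

Fix a smooth $B:[0,\infty)\to[0,1]$ with $B(0)=1$ and $B=0$ on $[1,\infty)$. Put $b_j(x)=h_j^sB(x/h_j)$. Since $h_j\le1$, we have $\sup b_j+|b_j|_s\le C$. For distinct points $t_0,\dots,t_j\in\Theta$, with $j\ge1$, define the divided difference
$$\sigma=\sum_{i=0}^j\frac{\delta_{t_i}}{\prod_{l\ne i}(t_i-t_l)}.$$
Its weights alternate in sign and sum to zero. For smooth real $f$, we have $\sigma(f)=f^{(j)}(t)/j!$ for some $t\in\Theta$.

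**LEMMA 1.** *Suppose that two models have the same hazard parameters and satisfy $\mu^1_{x,z}-\mu^0_{x,z}=\varepsilon b_j(x)\sigma$, with $\varepsilon>0$. Their cure rates at $x=0$ differ by an amount that does not depend on $z$ and has absolute value at least $\varepsilon e^{-\theta_+}\rho_j$. Their sample distributions are within total variation distance $C^j\varepsilon$.*

PROOF. The first claim follows from $|\sigma(e^{-\theta})|\ge e^{-\theta_+}/j!$.

Given $V=v$, let $U$ have survival function $\Lambda_v$. We may generate $T$ as $F^{-1}(U|x,z)$ if $U<1$ and as $\infty$ otherwise. In both models the observation is the same function of $v$ and $\min(U,\bar u)$, where
$$\bar u=F(w+x|x,z)\le\min\{1,C(w+x)\}.$$
For $0\le u\le1$, we have $f_v(u)\ge\theta_-e^{-\theta_+}$ and $\Lambda_v(u)\ge e^{-\theta_+}$. Also,
$$|\sigma(\theta e^{-\theta u})|\le(\theta_++j)u^{j-1}/j!,\qquad|\sigma(e^{-\theta u})|\le u^j/j!.$$
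The conditional chi-square divergence is therefore at most $C^j\varepsilon^2b_j(x)^2(w+x)^{2j-1}/(j!)^2$, and it vanishes for $x>h_j$. By (3), the Kullback–Leibler divergence between the samples is at most
$$C^j\varepsilon^2nh_j^{2s+1}(w+h_j)^{2j-1}/(j!)^2\le C^j\varepsilon^2.$$
Pinsker's inequality completes the proof. □

PROOF OF THEOREM 1. Take $j=G-1$, let $\sigma$ be the divided difference at the markers of $P_0$, and put $\Delta_k=\varepsilon b_j\,\sigma(\{\theta_k\})$. The group probabilities of $P_0$ are bounded away from zero and $\sum_k\Delta_k=0$. Hence $P_1$ is a model when $\varepsilon$ is small. For a sufficiently small $\varepsilon$, independent of $n$ and $w$, (i) holds and Lemma 1 gives (iii). All weights of $\sigma$ are nonzero and $h_{G-1}^s\asymp r_n(G-1,w)$. Together with Lemma 1, this gives (ii). □

For the upper bounds, we first estimate the time scale from the older cohorts. On $[0,\tau]$ we have $F(t|x,z)=1-\exp(-e^{\xi^\top v}t)$, where $\xi$ lies in a fixed compact set $\Xi$. Let $\bar\mu=E(\mu_V|X\ge1/2)$. Fix $\gamma=1/(8s+4)$, so that
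$$n^{-1/2+2\gamma}=n^{-s/(2s+1)}\le C\rho_1.\tag{A.1}$$
Approximate minimizers below are chosen from a countable family whose criterion values are dense, which makes them measurable.

**LEMMA 2.** *There is an estimator $\hat\xi\in\Xi$ with $E\|\hat\xi-\xi\|\le Cn^{-1/2+\gamma}$, uniformly over all models (1). Each fixed moment of $\bar\mu$ can be estimated uniformly at the same rate.*

PROOF. *Step 1: continuation to complex times.* The function
$$\tilde S_v(t)=\Lambda_v\{1-\exp(-e^{\xi^\top v}t)\}$$
is entire, and it is bounded on each disc uniformly in $v$ and the model. It equals the survival function on $[0,\tau_0]$, where $\tau_0=\min(\tau,1/2)$. Fix $R\ge1$ exceeding by at least one the moduli of all complex times used below.

Let $p_i$ be the orthonormal Legendre polynomials on $[0,\tau_0]$. They satisfy $|p_i(t)|\le C^{i+1}$ for $|t|\le R$. The $i$th coefficient of $-\tilde S_v'$ is $E[p_i(T)1\{T\le\tau_0\}|V=v]$. Subtracting the Taylor polynomial of degree $i-1$ and using Cauchy's estimate shows that this coefficient is uniformly $O(A^{-i})$ for every fixed $A$. The Legendre series thus converges to $-\tilde S'_v$ on $|t|\le R$. Define
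$$\Psi(t,T)=1-1\{T\le\tau_0\}\sum_{i<k}p_i(T)\int_0^tp_i(y)\,dy,\qquad k=\lceil c\log n\rceil.$$
This is observable when $X\ge1/2$. Taking $c$ small and then $A$ large gives, for $|t|\le R$,
$$|\Psi(t,T)|\le Cn^{\gamma/2},\qquad|E[\Psi(t,T)|V]-\tilde S_V(t)|\le C/n.$$

*Step 2: an estimating equation from periodicity.* For a model $P$ and $\zeta\in\Xi$, put
$$M_P(\zeta)=E\big[1\{X\ge\tfrac12\}\,V\,\{1-\tilde S_V(2\pi\mathrm i\,e^{-\zeta^\top V})\}\big].$$
Then $M_P(\xi)=0$. Let $\hat M(\zeta)$ be the corresponding sample mean, with $\Psi(\cdot,T)$ in place of $\tilde S_V$. Its summands are bounded by $Cn^{\gamma/2}$. By Cauchy's estimate, so are their Lipschitz constants in $\zeta$. Hoeffding's inequality on a $1/n$-net of $\Xi$ gives
$$E\sup_\zeta\|\hat M(\zeta)-M_P(\zeta)\|\le Cn^{-1/2+\gamma}.$$
Choose a model $P^*$ minimizing $\sup_\zeta\|\hat M-M_{P^*}\|$ to within $1/n$, and let $\hat\xi$ be its parameter. Then $\delta=\sup_\zeta\|M_P-M_{P^*}\|$ satisfies $E\delta\le Cn^{-1/2+\gamma}$. Moreover,
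$$\|M_P(\hat\xi)\|\le\delta,\qquad\|M_{P^*}(\xi)\|\le\delta.\tag{A.2}$$

*Step 3: stability.* Hold $a=\xi-\hat\xi$ fixed and put $r=e^{a^\top V}$, which stays in a compact subset of $(0,\infty)$. We have
$$\operatorname{Re}\{1-\Lambda_V(1-e^{-2\pi\mathrm ir})\}\ge1-e^{-\theta_-(1-\cos2\pi r)}\ge c(1-\cos2\pi r).$$
The same holds for $P^*$ with $1/r$ in place of $r$. The function $2-\cos2\pi r-\cos(2\pi/r)$ vanishes on $(0,\infty)$ only at $r=1$, where its second derivative is positive. It is therefore at least $c(\log r)^2$ on our range. The matrix $E[1\{X\ge1/2\}VV^\top]$ is positive definite, so the first coordinates in (A.2) give $\|a\|^2\le C\delta$.

Taylor expansion now yields
$$M_P(\hat\xi)=2\pi\mathrm i\,E\big[1\{X\ge\tfrac12\}\mu_V(\theta)VV^\top\big]a+O(\|a\|^2).$$
Since $\mu_V(\theta)\ge\theta_-$, we obtain $\|a\|\le C(\delta+\|a\|^2)\le C\delta$.

*Step 4: moments.* For complex $|u|\le1/2$, we have $\Lambda_v(u)=\tilde S_v\{-e^{-\xi^\top v}\log(1-u)\}$. Estimate $\bar\mu(e^{-\theta u})$ by the sample mean of
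$$2\cdot1\{X\ge\tfrac12\}\,\Psi\{-e^{-\hat\xi^\top V}\log(1-u),T\}.$$
Apply the net argument jointly in $(\zeta,u)$, and use Step 3 and the Lipschitz continuity of $\tilde S_v$. The expected supremum error on $|u|\le1/2$ is at most $Cn^{-1/2+\gamma}$. Cauchy's formula for the derivatives at zero gives the moments. □

Next we expand the cure rate in coefficients suited to the follow-up. Let $a_->0$ be a lower bound for $e^{\zeta^\top V}$ over $\zeta\in\Xi$. Fix
$$0<c_0\le\min(1/8,\ a_-/2,\ a_-\tau/4),\qquad u_0=c_0w.$$
Let $Q_i$ be the monic Legendre polynomial of degree $i$ on $[0,u_0]$, with $Q_i(u)=u^i$ if $w=0$. For $Y_j\sim\mathrm{Beta}(j,j)$, define
$$\ell_j(f)=\frac{Ef^{(j-1)}(u_0Y_j)}{(j-1)!}.$$
By Rodrigues' formula and integration by parts, $\ell_j(f)$ is the coefficient of $Q_{j-1}$ in the Legendre expansion of $f$. If $w=0$, it is the Taylor coefficient. For $f(u)=\theta e^{-\theta u}$ it equals
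$$\chi_j(\theta)=\frac{(-1)^{j-1}\theta^j}{(j-1)!}Ee^{-\theta u_0Y_j},\qquad\text{and}\qquad\sup_\Theta|\chi_j|\le\frac{C^j}{j!}.\tag{A.3}$$
The zeros of $Q_i$ lie in $[0,u_0]$. Hence $|Q_i(u)|\le(1+|u|)^i$ on $\mathbb C$, and $|Q_i|\le1$ on $[0,1]$. The series $\sum_j\chi_j(\theta)Q_{j-1}(u)$ is therefore entire and equals $\theta e^{-\theta u}$. Integrating over $[0,1]$ gives, uniformly on $\Theta$,
$$e^{-\theta}=1-\sum_{j\ge1}q_j\chi_j(\theta),\qquad q_j=\int_0^1Q_{j-1}(u)\,du,\quad|q_j|\le1.\tag{A.4}$$
Let $g(z)$ be any coordinate of $\tilde z$, and put $\nu_x^g=E[g(Z)\mu_{x,Z}]$.

**LEMMA 3.** *Uniformly over $\mathcal B_\infty$, the coefficient $\nu_0^g(\chi_j)$ can be estimated with expected absolute error at most*
$$C^j\big(\rho_j+1\{h_j<1\}\,n^{-1/2+\gamma}\big).$$

By the chain rule, $\mathcal A_G$ is contained in $\mathcal B_\infty$ with a larger $L$. The lemma therefore applies to all three classes.

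PROOF. If $h_j=1$, use the estimate zero and (A.3). Otherwise $h=h_j$ gives equality in the constraint in (3).

Compute $\hat\xi$ from half of the sample, condition on that half, and put $\eta=\|\hat\xi-\xi\|$. For the other half define $\hat U=1-\exp(-e^{\hat\xi^\top V}T)$. If $\hat U\le c_0(w+X)$, then
$$T\le2\hat U/a_-\le\min(\tau,w+X),$$
so $\hat U$ is observed. On this range its survival function is $\Lambda_V\{1-(1-u)^r\}$, with $r=e^{(\xi-\hat\xi)^\top V}$. Its density there is thus $f_V+e_V$, where $e_V$ is analytic and bounded by $C\eta$ on $|u|\le1/2$.

Put $u_1=c_0\max(w,h/2)$ and $k=j+m$. Let $\tilde Q_i$ be the monic Legendre polynomials on $[0,u_1]$, and define
$$W=\sum_{i<k}\frac{\ell_j(\tilde Q_i)\tilde Q_i}{\|\tilde Q_i\|_2^2},\qquad\text{where}\quad\|\tilde Q_i\|_2^2=\frac{u_1^{2i+1}}{(2i+1)\binom{2i}{i}^2}.$$
Then $\int_0^{u_1}Wp=\ell_j(p)$ for every polynomial $p$ of degree less than $k$. Since $u_0\le u_1$, Cauchy's estimate gives
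$$|\ell_j(f)|\le u_1^{1-j}\sup_{|u|\le2u_1}|f(u)|.\tag{A.5}$$
On that disc $|\tilde Q_i|\le(3u_1)^i$, so
$$\sup_{[0,u_1]}|W|\le C^ju_1^{-j}.\tag{A.6}$$

We claim that
$$\Big|\int_0^{u_1}W(f_v+e_v)-\mu_v(\chi_j)\Big|\le C^j(\rho_j+\eta).\tag{A.7}$$
If $u_1=u_0$, then $W=Q_{j-1}/\|Q_{j-1}\|_2^2$ and $\int Wf_v=\ell_j(f_v)=\mu_v(\chi_j)$ exactly. Otherwise $u_1\le h$. After subtracting from $f_v$ its Taylor polynomial of degree $k-1$, the remainder is at most $C(Cu_1)^k/k!$ on $|u|\le2u_1$. By (A.5) and (A.6),
$$\Big|\int_0^{u_1}Wf_v-\ell_j(f_v)\Big|\le C^ju_1^{m+1}/k!\le C^j\rho_j.$$
Finally, $W$ is orthogonal to polynomials of degree less than $j-1$. Removing those Taylor terms from $e_v$ leaves at most $C\eta(2u_1)^{j-1}$ on $[0,u_1]$. Thus $|\int We_v|\le C^j\eta$, which proves (A.7).

Choose a bounded kernel $K$ supported on $[1/2,1]$, with $\int K=1$ and $\int y^iK(y)\,dy=0$ for $1\le i\le m$. Our estimator is the mean, over the second half of the sample, of
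$$h^{-1}K(X/h)\,g(Z)\,W(\hat U)\,1\{\hat U\le u_1\}.$$
It is observable because $X\ge h/2$ implies $u_1\le c_0(w+X)$.

By (A.7), its conditional mean is within $C^j(\rho_j+\eta)$ of $\int K(y)\nu^g_{hy}(\chi_j)\,dy$. By Taylor's theorem in $x$ and (A.3), this integral is within $Ch^s\sup|\chi_j|\le C^j\rho_j$ of $\nu_0^g(\chi_j)$. Since $u_1\ge c_0(w+h)/3$, (A.6) bounds the conditional variance by
$$\frac{C^j}{nh(w+h)^{2j-1}}=C^j\rho_j^2.$$
Averaging over $\hat\xi$ and applying Lemma 2 completes the proof. □

PROOF OF THEOREM 2. *Lower bound for $\mathcal A_G$.* Apply Theorem 1 to a model with admissible markers and all $\phi_k=0$. The competitor has the form (2), with zero clinical coefficients and intercepts
$$\log\{(1+G\Delta_k)/(1+G\Delta_G)\}.$$
It belongs to $\mathcal A_G$ when $\alpha$ is small. The two-point bound applies to $\psi$ and to each $\pi_k(0,z)$.

*Lower bound for $\mathcal B_G$.* For any $j\ge1$, let $\sigma$ be the divided difference at $j+1$ equally spaced points running from $\theta_-$ to $\theta_+$. Its positive and negative parts $\sigma^\pm$ have the same mass $M$, and
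$$2M=\frac{(2j)^j}{j!\,(\theta_+-\theta_-)^j}\le C^j.$$
Define
$$\mu^\pm_{x,z}=\{1-\varepsilon Mb_j(x)\}\delta_{\theta_+}+\varepsilon b_j(x)\sigma^\pm.\tag{A.8}$$
With $\varepsilon=c^j$ and $c$ small, both models belong to $\mathcal B_\infty$. Lemma 1 and the two-point bound then give a risk of at least $c^j\rho_j$, after decreasing $c$. If $j=2G-2$, then $\sigma^+$ has $G$ atoms, one of them $\theta_+$, and $\sigma^-$ has $G-1$ atoms. In this case both models belong to $\mathcal B_G$.

*Upper bounds.* Put $d=G-1$ for $\mathcal A_G$ and $d=2G-2$ for $\mathcal B_G$. Use Lemmas 2 and 3 to estimate the finite list
$$\bar\mu(\theta^i)\quad(1\le i\le2G-1),\qquad\nu_0^g(\chi_j)\quad(1\le j\le d,\ \text{all }g).$$
Choose a model $P^*$ in the class whose list is closest to the estimates in $\ell^1$, to within $1/n$. Let $\delta$ be the distance between the lists of $P^*$ and the true model $P$. Since $r_n(j,w)$ is nondecreasing in $j$, (A.1) gives $E\delta\le Cr_n(d,w)$. It suffices to show that the targets of $P$ and $P^*$ differ by at most $C\delta$.

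We first find a monic polynomial $\omega$ of degree $d+1$, with zeros in $\Theta$, such that
$$|\omega|\le C\delta\quad\text{at every marker of }P\text{ and of }P^*.\tag{A.9}$$
For each $i$, the polynomial
$$\omega_i(\theta)=\prod_{l\ne i}(\theta-\theta_l)\prod_{l}(\theta-\theta_l^*)$$
has degree $2G-1$ and bounded coefficients. Hence
$$\bar\mu(\{\theta_i\})\,|\omega_i(\theta_i)|=|(\bar\mu-\bar\mu^*)(\omega_i)|\le C\delta.$$
In $\mathcal B_G$, choose $i$ with $\bar\mu(\{\theta_i\})\ge1/G$ and take $\omega=\omega_i$. In $\mathcal A_G$, all weights and all gaps are bounded below, so we may take $\omega=\prod_l(\theta-\theta_l^*)$. This proves (A.9).

Let $\nu=\nu_0^g-\nu_0^{*g}$, which has total mass zero and bounded total variation. Put
$$D=\max_{1\le j\le d}|\nu(\theta^j)|,\qquad\|f\|=\max_{0\le i\le d+1}\sup_\Theta|f^{(i)}|.$$
Newton interpolation at the zeros of $\omega$, counted with multiplicity, writes a smooth $f$ as $p+\omega\tilde f$. Here $\deg p\le d$, and both $\sup_\Theta|\tilde f|$ and the coefficients of $p$ are bounded by $C\|f\|$. By (A.9),
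$$|\nu(f)|\le C\|f\|(D+\delta).\tag{A.10}$$
The constant in (A.10) does not depend on $c_0$. For $j\le d$, the function
$$\theta^j-(-1)^{j-1}(j-1)!\,\chi_j(\theta)=\theta^j(1-Ee^{-\theta u_0Y_j})$$
has norm at most $Cc_0$. Thus $D\le C\delta+Cc_0(D+\delta)$, again with constants free of $c_0$. Fixing $c_0$ small enough gives $D\le C\delta$, and so
$$|\nu(f)|\le C\|f\|\delta.\tag{A.11}$$
Taking $g=1$ and $f=e^{-\theta}$ proves both upper bounds for $\psi$.

It remains to treat the group probabilities in $\mathcal A_G$. We may assume that $\delta$ is below a small constant, since otherwise the bound is trivial. By (A.9) and separation, each $\theta_k$ is within $C\delta$ of some $\theta_l^*$. Separation and ordering then force $l=k$. Apply (A.11) to the Lagrange polynomials at $\theta_1,\dots,\theta_G$ to obtain
$$\big\|E[\tilde Z\{\pi_k(0,Z)-\pi_k^*(0,Z)\}]\big\|\le C\delta.$$
The vectors $E[\tilde Z\pi_k(0,Z)]$, $k<G$, form the gradient at $\phi(0)$ of
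$$\phi\mapsto E\log\sum_{l=1}^G\exp(\phi_l^\top\tilde Z).$$
Its second derivative in a direction $(a_1,\dots,a_{G-1})$, with $a_G=0$, is
$$E\sum_{k<l}\pi_k\pi_l\{(a_k-a_l)^\top\tilde Z\}^2.$$
On bounded parameter sets this is at least $c\sum_k\|a_k\|^2$. Strong convexity gives $\|\phi(0)-\phi^*(0)\|\le C\delta$. Hence $|\pi_k(0,z)-\pi_k^*(0,z)|\le C\delta$ for all $k$ and all $z$ in the support of $Z$. □

PROOF OF THEOREM 3. The lower bound in (4) was proved with (A.8).

For the upper bound, insert the estimates of Lemma 3, with $g=1$, into the identity $\psi=1-\sum_jq_j\nu_0^1(\chi_j)$ given by (A.4). If $h_j<1$, then $(j!)^2<4^jn$. The largest such $j$ is therefore $o(\log n)$, and $\sum_{j:h_j<1}C^j=O(n^\gamma)$. By (A.1), the risk is at most
$$\sum_{j\ge1}C^j\rho_j+O(\rho_1).$$
Since $\sum_jC^j\rho_j\le\sup_j(2C)^j\rho_j$, this proves (4).

We now evaluate $\sup_jA^j\rho_j$ for a fixed $A>0$. Write $N=\log n$.

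(i) For $w=0$, (3) gives $n^{-s/(2s+2j)}\le h_j^s\le j^sn^{-s/(2s+2j)}$. Hence
$$-\log(A^j\rho_j)=\frac{sN}{2s+2j}+j\log j+O(j).$$
For $j\le\sqrt N/\log N$, this is at least $c\sqrt N\log N$ when $n$ is large. For larger $j$ it is, uniformly, at least
$$(1-o(1))\Big(\frac{sN}{2j}+\frac{j\log N}{2}\Big)\ge(1-o(1))\sqrt{sN\log N}.$$
The choice $j=\lceil\sqrt{sN/\log N}\rceil$ attains this value asymptotically.

(ii) Put $\tilde h_j=\{(j!)^2/(nw^{2j-1})\}^{1/(2s+1)}$. From (3),
$$\min(w,4^{-j}\tilde h_j)\le h_j\le\min(1,\tilde h_j).$$
For $j>N/\log N$, we have $A^j\rho_j\le A^j/j!\le n^{-1+o(1)}$. For $j=yN/\log N$ with $0<y\le1$, we have uniformly
$$j!=n^{y+o(1)},\qquad w^{2j-1}=n^{-2by+o(1)},$$
while $A^j$, $4^j$ and $w$ are all $n^{o(1)}$. Thus $A^j\rho_j=n^{-J(y)+o(1)}$, where
$$J(y)=y+\frac{s}{2s+1}\{1-(2b+2)y\}_+.$$
This piecewise linear function has its minimum on $[0,1]$ at $y=0$ or at $y=1/(2b+2)$. The admissible values of $y$ become dense in $[0,1]$, which proves (ii).

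(iii) We have $h_j\le\tilde h_j$, and $h_j/\tilde h_j\to1$ for fixed $j$ and $w$. With $y=A^{2s+1}w^{-2s}$, it follows that
$$\lim_{n\to\infty}n^{s/(2s+1)}\sup_jA^j\rho_j=\Big(w^s\sup_{j\ge1}\frac{y^j}{j!}\Big)^{1/(2s+1)}.$$
The last supremum is at most $e^y$ and at least $\sum_{j\ge1}2^{-j}y^j/j!=e^{y/2}-1$. Since $y\ge A^{2s+1}$ and $w^s$ is a constant multiple of $y^{-1/2}$, the stated bounds follow. □

## REFERENCES

Brenner, H. and Hakulinen, T. (2002). Up-to-date long-term survival curves of patients with cancer by period analysis. *J. Clin. Oncol.* **20** 826–832.

Chen, M.-H., Ibrahim, J. G. and Sinha, D. (1999). A new Bayesian model for survival data with a surviving fraction. *J. Amer. Statist. Assoc.* **94** 909–919.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* **19** 297–331.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

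Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

Kim, S., Xi, Y. and Chen, M.-H. (2009). A new latent cure rate marker model for survival data. *Ann. Appl. Stat.* **3** 1124–1146.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

Yakovlev, A. Y. and Tsodikov, A. D. (1996). *Stochastic Models of Tumor Latency and Their Biostatistical Applications.* World Scientific, Singapore.

Yin, A. O., Amoaba, K., Salifu, Z., Ihlamur, Y., Alican, F. and Griffin, B. (2026). Drift or immaturity? Correcting for maturity matters; learning a young cohort's own speed rarely helps. arXiv:2611.34991.
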